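# A SHARP DIFFERENTIABILITY THRESHOLD FOR THE MAXIMUM PRINCIPLE UNDER FIRST ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when the multiplier of a state constraint which is Lipschitz and differentiable, but not continuously differentiable, acts along the classical gradient. Suppose that the velocity set has a two-sided tangent direction, continuous and of bounded variation in time, which points into the constraint set and has order of contact $r$, $1<r<\infty$. Suppose also that the Taylor remainder of the constraint is $O(\omega)$ at each contact point, with no uniformity. The classical maximum principle holds for all such problems if and only if $\int_0^1\omega(\ell)^{-(r-1)/r}d\ell=\infty$. In particular, shortest paths above Lipschitz graphs in $\mathbf R^n$, $n\ge3$, with pointwise remainder $O(\omega)$ always have normal acceleration if and only if $\int_0^1\omega^{-1/2}=\infty$.

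*2020 Mathematics Subject Classification:* 49K15, 49J52, 53C22.

*Key words and phrases:* maximum principle, state constraints, pointwise differentiability, maximal function, shortest path.

## 1. Introduction

For a state constraint $g(t,x(t))\le0$ with $g$ Lipschitz, the maximum principles of Vinter and Pappas [11] and Clarke [2] give a multiplier directed by a generalized gradient of $g$. That set can be large even where $g$ is differentiable. For this reason Kim [6] proposed a maximum principle with the classical gradient, for a differentiable $g$ whose gradient is continuous along the optimal trajectory.

Mere differentiability is known to suffice for finitely many constraints, by Halkin's multiplier rule [5]. It also suffices for the dynamics. See Sussmann [10] for a very general state constrained result, in which derivatives are replaced by set-valued variational generators. A state constraint, however, is an infinite family of inequalities. The multiplier rules with classical gradients for such families, due to Mordukhovich and Nghia [7] and to Bachir and Blot [1], require differentiability uniformly in the index. The same uniformity is used tacitly in [6, Proposition 2.1], which is false without it (Remark 3.4).

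We ask how much smoothness at each point separately can replace this uniformity, for the problem

$$
\begin{array}{ll}
\text{minimize}&\psi_0(x(t_0),x(T))\\
\text{subject to}&x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\
&g(t,x(t))\le0\quad\forall t\in[t_0,T],\\
&\psi_i(x(t_0),x(T))=0,\quad 1\le i\le m.
\end{array}\tag{P}
$$

In general no bound on the pointwise Taylor remainder is enough. The answer changes under a first order condition $(H_r)$, $r>1$. It asks for an inward direction, continuous and of bounded variation, which is tangent to the velocity set to order $r$. For finite $r$, a pointwise remainder $O(\omega)$ then suffices for all such problems exactly when

$$\int_0^1\omega(\ell)^{-(r-1)/r}\,d\ell=\infty$$

(Theorems 3.1 and 3.2). For $r=\infty$ differentiability suffices. We need neither convex velocity sets nor continuity of the gradient along the trajectory. To our knowledge, no threshold of this kind was known.

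Shortest paths above a Lipschitz graph correspond to $r=2$ (Theorem 3.3). If the graph has pointwise remainder $O(\ell^2|\log\ell|^2)$, the force it exerts on a taut string is normal to it. With remainder $O(\ell^2|\log\ell|^{2+\varepsilon})$, it can hold the string sideways, as if by friction, on a set of nearly full length.

The idea of the proof is that the linearization of $g$ is uniform on a large compact set of times, so a variation meets unforeseen obstacles only in the gaps of that set. We lift the variation over the gaps and bound the price by a maximal function. When the integral converges, obstacles can be placed so that the price always exceeds the gain.

## 2. Statement of problem and preliminaries

Put $I=[t_0,T]$ and $\Psi=(\psi_0,\dots,\psi_m)$, where $m=0$ is allowed. The state lies in $\mathbf R^n$, and a control is a measurable selection of $U$. Fix a feasible pair $(\bar x,\bar u)$ and set

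$$S=\{t\in I\mid g(t,\bar x(t))=0\},\qquad V(t)=f(t,\bar x(t),U(t)).$$

The points $(t,\bar x(t))$, $t\in S$, are called *contact points*. Our standing assumptions are:

i) $U$ is measurable, with nonempty compact values in a complete separable metric space;

ii) $f$ is measurable in $t$ and continuous in $u$, and for some constant $k$ and all $u\in U(t)$ we have $|f(t,0,u)|\le k$ and $|f(t,x,u)-f(t,y,u)|\le k|x-y|$;

iii) for a.e. $t$, $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$, with derivative $A(t)$;

iv) $\Psi$ is continuous, and differentiable at $(\bar x(t_0),\bar x(T))$;

v) $g:\mathbf R\times\mathbf R^n\to\mathbf R$ is Lipschitz with constant $L\ge1$, and differentiable at each contact point.

Let $a(t)=\frac{\partial g}{\partial x}(t,\bar x(t))$ on $S$, and $a(t)=0$ elsewhere. This is a bounded Borel function.

We say that the *classical maximum principle* holds if there are $\lambda\in\mathbf R^{m+1}$, a positive Radon measure $\mu$ supported in $S$ and an absolutely continuous $p$ such that $\lambda_0\ge0$, $(\lambda,\mu)\ne0$ and, with $q(t)=p(t)+\int_{[t_0,t]}a\,d\mu$,

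$$-p'(t)=A(t)^*q(t),\qquad \langle q(t),\bar x'(t)\rangle=\max_{v\in V(t)}\langle q(t),v\rangle\quad\text{a.e.},\tag{1}$$

$$(p(t_0),-q(T))=\sum_{i=0}^m\lambda_i\nabla\psi_i(\bar x(t_0),\bar x(T)).\tag{2}$$

A *modulus* is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $G$ is *$\omega$-differentiable* at $\xi_0$ if it is differentiable there and

$$G(\xi_0+\xi)-G(\xi_0)-\langle\nabla G(\xi_0),\xi\rangle=O(\omega(|\xi|))\quad\text{as }\xi\to0.$$

The implied constant may depend on $\xi_0$ in any way.

For $1\le r\le\infty$ put $\beta=1-1/r$ and consider the following condition.

**$(H_r)$** There are a continuous $b:I\to\mathbf R^n$ of bounded variation, a neighbourhood $\mathcal N$ of the contact points in $I\times\mathbf R^n$, and $s_0,C_b>0$, such that

$$g(t,x+sb(t))\le g(t,x)-s\qquad\text{for }(t,x)\in\mathcal N,\ 0\le s\le s_0,\tag{3}$$

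$$\operatorname{dist}(\bar x'(t)+sb(t),V(t))\le C_b|s|^r\qquad\text{for a.e. }t\text{ and all }|s|\le s_0.\tag{4}$$

For $r=\infty$ the right side of (4) means $0$. The left side never exceeds $|s|\,\|b\|_\infty$. So (4) is no restriction when $r=1$, and for finite $r$ we may assume it for all real $s$. For systems which are smooth in $u$, with $\bar u$ uniformly interior, (4) holds with $r=2$ whenever $b=\frac{\partial f}{\partial u}v$ with $v$ bounded. It holds with $r=\infty$ if moreover $f$ is affine in $u$. Constraints of higher order are not covered when $r>1$.

The positive results use the following hypothesis.

**(C)** Either $(H_\infty)$ holds; or $(H_r)$ holds for some $1<r<\infty$, and $g$ is $\omega$-differentiable at every contact point for a modulus $\omega$ with $\int_0^1\omega^{-\beta}=\infty$.

The integral enters through our first lemma. Lebesgue measure is written $|\cdot|$.

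LEMMA 2.1. *Let $1<r<\infty$, and let $\rho$ be a modulus with $\int_0^1\rho^{-\beta}=\infty$. Let $\sigma\neq0$ be a finite positive Borel measure on $\mathbf R$, let $F\subset\mathbf R$ be nonempty and compact, and put $d=\operatorname{dist}(\cdot,F)$. Along some sequence $\ell\to0^+$ there are Lipschitz functions $\chi_\ell:\mathbf R\to[0,1]$, equal to $1$ on $\{d\ge\ell\}$, such that*

$$\sigma(F\cap\{\chi_\ell>0\})+\rho(\ell)^{r-1}\int|\chi_\ell'|^r\,dt\longrightarrow0.\tag{5}$$

*Proof.* Let $M(t)=\sup_{\delta>0}\sigma((t-\delta,t+\delta))/(2\delta)>0$. The maximal inequality $|\{M>y\}|\le3\sigma(\mathbf R)/y$ (see [8, Theorem 7.4]) and $\beta<1$ show that $M^\beta$ is locally integrable, as in Kolmogorov's inequality.

Each set $\{d=\ell\}$, $\ell>0$, is finite. Put $\Sigma(\ell)=\sum_{d(t)=\ell}M(t)^\beta$. Since $|d'|=1$ a.e. outside $F$,

$$\int_0^1\Sigma(\ell)\,d\ell=\int_{\{0<d<1\}}M^\beta\,dt<\infty.$$

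As $\rho^{-\beta}$ is not integrable at $0$, we have $\rho(\ell)^\beta\Sigma(\ell)\to0$ along a sequence $\ell\to0^+$ on which $\Sigma$ is finite.

For such an $\ell$ and $d(t)=\ell$, put $\delta_t=\rho(\ell)^\beta M(t)^{\beta-1}$. Define $\chi_\ell=1$ on $\{d\ge\ell\}$, and elsewhere

$$\chi_\ell(s)=\max_{d(t)=\ell}\big(1-|s-t|/\delta_t\big)_+.$$

This function is continuous and piecewise linear. Since $(1-\beta)(r-1)=\beta$, the expression in (5) is at most

$$\sum_{d(t)=\ell}\Big(2\delta_tM(t)+2\big(\rho(\ell)/\delta_t\big)^{r-1}\Big)=4\rho(\ell)^\beta\Sigma(\ell).\qquad\square$$

Assume (C) until the end of Proposition 2.4. On $I$, let $\sigma_0=dt+|db|$, and let $\sigma$ be $\sigma_0$ plus unit masses at $t_0$ and $T$. Let $W$ be the convex cone of all solutions, with any initial value, of equations

$$w'=Aw+\sum_jc_j\big(f(t,\bar x,u_j)-\bar x'\big),\tag{6}$$

where the sum is finite, the $c_j\ge0$ are constants and the $u_j$ are controls. Set

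$$P(w)=\int_I\langle a,w\rangle_+\,d\sigma.$$

Given finitely many $w_i\in W$, we write $w_\alpha=\sum\alpha_iw_i$, where $\alpha$ ranges over the simplex $\Delta$ of probability vectors.

LEMMA 2.2. *Let $\eta>\sum_iP(w_i)$. Along some sequence $h\to0^+$ there are uniformly bounded Lipschitz functions $\theta_h\ge0$ on $I$ such that*

$$g(s,\bar x(s)+hw_\alpha(s))\le h\theta_h(s)\quad\forall s\in I,\ \alpha\in\Delta,\qquad\int_I\theta_h\,d\sigma\le\eta,\tag{7}$$

$$|\{\theta_h'\ne0\}|\to0,\qquad\int_I\operatorname{dist}(\bar x'+h\theta_h'b,V)\,dt=o(h).\tag{8}$$

*Proof.* Let $R=1+\max_i\|w_i\|_\infty$, $B=1+\|\bar x'\|_\infty$ and $e=\max_i\langle a,w_i\rangle_+$. Then $0\le e\le LR$ and $\int e\,d\sigma<\eta$.

Fix a small $\varepsilon>0$. There is a Lipschitz $\vartheta:I\to[0,LR]$ with

$$\int|\vartheta-e|\,d\sigma<\varepsilon^2,\qquad|\{\vartheta'\ne0\}|<\varepsilon.$$

To obtain it, approximate $e$ in $L^1(\sigma)$ by a continuous function, approximate that uniformly by a step function, and replace the jumps by steep linear pieces. Note that $\sigma(\{e>\vartheta+\varepsilon\})<\varepsilon$.

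For $t\in S$, let $\Omega_t(\ell)$ be the supremum, over increments of length at most $\ell$, of the absolute value of the first order Taylor remainder of $g$ at $(t,\bar x(t))$. It is Borel in $t$ and nondecreasing in $\ell$. By Egorov's theorem and inner regularity, there are compact sets $F_1\subset S$ and $F_2\subset I\setminus S$ such that, with $F=F_1\cup F_2$,

$$\sigma(I\setminus F)<2\varepsilon,\qquad e\le\vartheta+\varepsilon\ \text{ on }F_1,\qquad\Omega(\ell):=\sup_{t\in F_1}\Omega_t(\ell)=o(\ell).$$

If $r<\infty$, we can also arrange that $\Omega\le N\omega$ on $[0,1]$ for some $N>0$. In that case apply Lemma 2.1 with $\rho(\ell)=2N\omega(2B\ell)/\varepsilon$, and put $h=\rho(\ell)$. If $r=\infty$, put $\chi_\ell=\min(1,\operatorname{dist}(\cdot,F)/\ell)$ and $h=\varepsilon\ell$. In both cases, for small $\ell$ in the sequence,

$$2\Omega(2B\ell)\le\varepsilon h,\qquad\sigma(\{\chi_\ell>0\})\le3\varepsilon.$$

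Set

$$\theta_h=\vartheta+3\varepsilon+LR\,\chi_\ell.$$

We check the first part of (7) for small $\ell$. If $\operatorname{dist}(s,F)\ge\ell$, it follows from the Lipschitz bound on $g$. If $\operatorname{dist}(s,F_2)<\ell$, its left side is negative. Otherwise choose $t\in F_1$ with $|s-t|<\ell$. Subtract $g(s,\bar x(s))\le0$ and expand both values of $g$ at $(t,\bar x(t))$. This gives

$$
\begin{aligned}
g(s,\bar x(s)+hw_\alpha(s))&\le h\langle a(t),w_\alpha(s)\rangle+2\Omega(B\ell+Rh)\\
&\le h\big(e(t)+o(1)\big)+2\Omega(2B\ell)+2\Omega(2Rh)\\
&\le h\big(\vartheta(s)+2\varepsilon+o(1)\big),
\end{aligned}
$$

uniformly in $s$ and $\alpha$, as required.

Next, $\int\theta_h\,d\sigma\le\int e\,d\sigma+\varepsilon^2+3\varepsilon(\sigma(I)+LR)\le\eta$ if $\varepsilon$ is small, and $|\{\theta_h'\ne0\}|\le4\varepsilon$. If $r<\infty$, the integral in (8) is at most $C_bh^r\int|\theta_h'|^r$, which is $o(h)$ by (5). If $r=\infty$, it vanishes, because $h|\theta_h'|\le h\|\vartheta'\|_\infty+LR\varepsilon\le s_0$.

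Finally, let $\varepsilon\to0$ and choose one sufficiently small $\ell$ for each $\varepsilon$. □

The functions $\theta_h$ may have very large variation. We control their effect by integrating by parts, as in Goh's transformation [4]. For Lipschitz $\theta\ge0$, let $z_\theta$ solve

$$z'=Az+\theta'b,\qquad z(t_0)=\theta(t_0)b(t_0).$$

Then $z_\theta(t)-\theta(t)b(t)=\int_{t_0}^tAz_\theta\,ds-\int_{t_0}^t\theta\,db$. Gronwall's lemma gives

$$|z_\theta(t)-\theta(t)b(t)|\le C_1\int_{t_0}^t\theta\,d\sigma_0,\qquad C_1=(1+k\|b\|_\infty)\exp(k(T-t_0)).\tag{9}$$

LEMMA 2.3. *There are $\bar w\in W$ and $s_1>0$ such that $g(t,x+s\bar w(t))\le g(t,x)-s$ for $(t,x)\in\mathcal N$ and $0\le s\le s_1$.*

*Proof.* Since $\sigma_0$ has no atoms, $\theta^*(t)=2\exp(2LC_1\sigma_0([t_0,t]))$ is continuous and satisfies $\theta^*(t)-LC_1\int_{t_0}^t\theta^*d\sigma_0\ge2$. By (9), a positive Lipschitz $\theta$ uniformly close to $\theta^*$ satisfies $L|z_\theta-\theta b|\le\theta-3/2$.

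By (4) and measurable selection, $\theta'b$ is a limit in $L^\infty$ of functions $s^{-1}(f(t,\bar x,u)-\bar x')$, with $s>0$ and $u$ a control. Hence $z_\theta$ lies in the uniform closure of $W$, and some $\bar w\in W$ satisfies $L|\bar w-\theta b|\le\theta-1$. For $0\le s\le s_0/\|\theta\|_\infty$, (3) gives

$$g(t,x+s\bar w)\le g(t,x+s\theta b)+s(\theta-1)\le g(t,x)-s.\qquad\square$$

PROPOSITION 2.4. *There is a constant $C_0$ with the following property. Let finitely many $w_i\in W$ and $\eta>\sum_iP(w_i)$ be given. Along some sequence $h\to0^+$ there are trajectories $x_{h,\alpha}$ of the control system which depend continuously on $\alpha\in\Delta$, satisfy the state constraint, and obey, uniformly in $\alpha$,*

$$\|x_{h,\alpha}-\bar x\|_\infty=O(h),\qquad|x_{h,\alpha}(t)-\bar x(t)-hw_\alpha(t)|\le C_0\eta h\quad\text{for }t=t_0,T.$$

*Proof.* Take $h$ and $\theta_h$ from Lemma 2.2, and let $E_h=\{\theta_h'\ne0\}$. Choose a control $u_h$, equal to $\bar u$ outside $E_h$, such that $f(t,\bar x,u_h)$ is a point of $V(t)$ nearest to $\bar x'+h\theta_h'b$.

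The function $v_\alpha=w_\alpha+3LC_1\eta\,\bar w$ solves (6) with fixed controls $u_j$ and coefficients $c_j(\alpha)\ge0$ which are affine in $\alpha$. Put $y=\bar x+h(v_\alpha+z_{\theta_h})$. By (9), $\|y-\bar x\|_\infty\le Ch$, where $C$ denotes constants independent of $h$ and $\alpha$. Let $x$ solve

$$x'=f(t,x,u_h)+h\sum_jc_j(\alpha)\big(f(t,x,u_j)-f(t,x,u_h)\big),\qquad x(t_0)=y(t_0).\tag{10}$$

Insert $y$ in (10). On $E_h$ the two sides differ by at most $\operatorname{dist}(\bar x'+h\theta_h'b,V)+Ch$. Outside $E_h$ they differ by at most

$$\sup_{|\xi|\le Ch}|f(t,\bar x+\xi,\bar u)-\bar x'-A\xi|+Ch^2.$$

By (8), iii) and dominated convergence, the integral of this defect is $o(h)$. Thus $\|x-y\|_\infty=o(h)$ uniformly in $\alpha$. By (7) and (9), for small $h$,

$$x=\bar x+h\big(w_\alpha+\theta_hb+3LC_1\eta\,\bar w+\zeta\big),\qquad\|\zeta\|_\infty\le2C_1\eta.$$

For $t$ in a fixed small neighbourhood of $S$, (7), (3) and Lemma 2.3 yield

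$$g(t,x(t))\le h\theta_h(t)-h\theta_h(t)-3LC_1\eta h+2LC_1\eta h=-LC_1\eta h.$$

For the other $t$, $g(t,x(t))$ is bounded above by a negative constant when $h$ is small. Since $\sigma$ has unit masses at the end points, $\theta_h(t_0)$ and $\theta_h(T)$ are at most $\eta$. So $x$ satisfies the end point estimate with the constant $\|b\|_\infty+3LC_1\|\bar w\|_\infty+2C_1$. Let $C_0$ exceed this number by $1$.

It remains to replace $x$ by an ordinary trajectory, which we do by chattering (cf. [3]). Fix a small $h$ and divide $I$ into $N$ equal intervals. On each of them use the controls $u_j$ and $u_h$ in succession, for the fractions $hc_j(\alpha)$ and $1-h\sum_jc_j(\alpha)$ of its length. The resulting trajectories from $y(t_0)$ are continuous in $\alpha$. As $N\to\infty$, the indicator functions of these time sets converge weak* to the fractions, uniformly in $\alpha$. The functions $f(\cdot,x,u_j)$ and $f(\cdot,x,u_h)$, $\alpha\in\Delta$, form a compact subset of $L^1$. So by Gronwall's lemma the trajectories converge to $x$, uniformly in $t$ and $\alpha$. A large $N$ gives $x_{h,\alpha}$. □

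The last lemma constructs the obstacles which exist when the integral converges.

LEMMA 2.5. *Let $1\le r<\infty$ and $0<\varepsilon\le1/64$, and let $\omega$ be a modulus with $\int_0^1\omega^{-\beta}<\infty$. There are a compact $K\subset[0,1]$ with $|K|>1-2\varepsilon$ and a Lipschitz, everywhere differentiable $\phi:\mathbf R^2\to[0,\infty)$ such that:*

i) *$\phi$ is $C^\infty$ outside $K\times\{0\}$. At every point $(t,0)$ it is $\omega$-differentiable, with $\phi(t,0)=0$ and $\nabla\phi(t,0)=0$.*

ii) *If $(x,y,z):[0,\Lambda]\to\mathbf R^3$ is Lipschitz, $x(\Lambda)=1$ and $z\ge\phi(x,y)$, then*

$$\int_{\{x\in K\}}(y-4z)_+\,ds\le\int_0^\Lambda Q\,ds,\qquad Q=|(y',z')|^r+\big(\tfrac34-x'\big)_+^2.\tag{11}$$

*Proof.* Choose $c>1$ with $c\beta<1$. Replacing $\omega$ by $\min(\omega,\ell^c)$ keeps the integral finite, so we may assume $\omega(\ell)\le\ell^c$.

Put $h_j=2^{-j}$ for $j\in\mathbf Z$. For $j\ge J$, where $J\ge5$ is large, define $\ell_j\le1$ and $\delta_j$ by

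$$\omega(\ell_j)=h_j,\qquad\delta_j=\varepsilon h_j^\beta.$$

Then $h_j\le\ell_j$. Let

$$G_j=\delta_j\mathbf Z+(-2\ell_j,2\ell_j),\qquad K=[0,1-\varepsilon]\setminus\bigcup_{j\ge J}G_j.$$

We have $|G_j\cap[0,1]|\le8\ell_j/\delta_j$. If $\beta>0$, these bounds are summable, because

$$\sum_{j\ge J}\ell_j\big(h_j^{-\beta}-h_{j-1}^{-\beta}\big)\le\int_0^1\omega^{-\beta}.$$

If $\beta=0$, the sets $G_j$ decrease and the bounds tend to $0$. In either case $|K|>1-2\varepsilon$ for large $J$.

Let $d=\operatorname{dist}(\cdot,K)$. Since $d\ge2\ell_j$ on $\delta_j\mathbf Z$,

$$\forall t\in K\ \ \forall j\ge J\ \ \exists t^*\in(t,t+\delta_j]\subset[0,1]\quad\text{with}\quad d(t^*)=2\ell_j.\tag{12}$$

For $j\ge J$, mollification gives smooth $\Theta_j:\mathbf R\to[0,1]$, equal to $1$ on $\{d=2\ell_j\}$ and supported in $\{\ell_j\le d\le3\ell_j\}$, with $|\Theta_j'|\le C/\ell_j$ for an absolute constant $C$. For $j<J$ let $\Theta_j\equiv1$. Fix a smooth $\Pi:\mathbf R\to[0,1]$, equal to $1$ on $[1/2,3]$ and supported in $[1/4,4]$. Define

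$$\phi(t,y)=\sum_{j\in\mathbf Z}h_j\,\Theta_j(t)\,\Pi(y/h_j).$$

We have $0\le\phi\le8y_+$. For $y>0$ at most five terms contribute, and their gradients are uniformly bounded. So $\phi$ is Lipschitz. It is smooth where $y\ne0$, and it vanishes near $(t,0)$ if $t\notin K$. If $|y|<h_J/2$, every nonzero term has $j\ge J$ and $\ell_j\le d(t)$, so

$$\phi(t,y)\le2\omega(d(t))\le2d(t)^c.$$

This proves differentiability on $K\times\{0\}$, and i) follows.

To prove ii), let $D=\{s\mid x(s)\in K,\ y(s)>4z(s)\}$ and fix $s\in D$. As $z\ge0$, there is $j$ with $h_j\le y(s)<2h_j$. Then $z(s)<h_j/2$. This forces $j\ge J$, since otherwise $\phi(x(s),y(s))\ge h_j$.

Apply (12) to $t=x(s)$, and let $s^*$ be the first time after $s$ at which $x=t^*$. If $(y,z)(s^*)$ were within $h_j/2$ of $(y,z)(s)$, we would have $z(s^*)<h_j\le\phi(t^*,y(s^*))$, which is excluded. So there is a first $s'\in(s,s^*)$ at which the displacement of $(y,z)$ equals $h_j/2$. On $H=[s,s']$ we have $0<y\le3h_j$. Moreover $x(s')-x(s)\le\delta_j$.

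*Case 1: $|H|\le4\delta_j$.* By Jensen's inequality and $(1-\beta)r=1$,

$$\frac1{|H|}\int_HQ\ge\Big(\frac{h_j}{8\delta_j}\Big)^r=\frac{h_j}{(8\varepsilon)^r}\ge8h_j.$$

*Case 2: $|H|>4\delta_j$.* The mean of $x'$ over $H$ is at most $1/4$. By Jensen's inequality, the mean of $Q$ is at least $1/4\ge8h_j$.

In both cases $\int_Hy_+<\frac12\int_HQ$. This persists when $H$ is slightly enlarged to an interval open in $[0,\Lambda]$. Any compact subset of $D$ is covered by finitely many such intervals, with no point in more than two of them. Summation and inner regularity give $\int_Dy\le\int_0^\Lambda Q$, which implies (11). □

## 3. Main results

A local minimizer is understood with respect to the uniform norm on trajectories.

THEOREM 3.1. *Suppose that* i)–v) *and* (C) *hold and that $(\bar x,\bar u)$ is a local minimizer of* (P). *Then the classical maximum principle holds, with $\lambda\ne0$.*

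*Proof.* Let $\Gamma w\in\mathbf R^{m+1}$ be the derivative of $\Psi$ at $(\bar x(t_0),\bar x(T))$ applied to $(w(t_0),w(T))$, and let $e_0=(1,0,\dots,0)$. Since $P$ is sublinear,

$$\mathcal K=\{(\Gamma w+se_0,\eta)\mid w\in W,\ s\ge0,\ \eta\ge P(w)\}$$

is a convex cone in $\mathbf R^{m+1}\times\mathbf R$. Let $\mathcal K^+$ be its positive polar cone. Every $(\lambda,N)\in\mathcal K^+$ has $\lambda_0\ge0$ and $N\ge0$.

*Case 1: some $(\lambda,N)\in\mathcal K^+$ has $\lambda\ne0$.*

Then $\langle\lambda,\Gamma w\rangle+NP(w)\ge0$ on $W$. Now $P(w)$ is the maximum of $\int\nu\langle a,w\rangle\,d\sigma$ over the weak* compact convex set $\{\nu\in L^\infty(\sigma)\mid0\le\nu\le1_S\}$. For a separately continuous and affine function on a product of convex sets, one of them compact, infimum and maximum can be exchanged [9]. So there is one $\nu$ such that $\mu=N\nu\sigma$ satisfies

$$\langle\lambda,\Gamma w\rangle+\int_I\langle a,w\rangle\,d\mu\ge0\qquad\forall w\in W.\tag{13}$$

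Denote the right side of (2) by $(\xi_0,\xi_1)$. Define $p$ and $q$ by the adjoint equation in (1) and $q(T)=-\xi_1$. Integration by parts gives

$$\langle q(T),w(T)\rangle-\langle p(t_0),w(t_0)\rangle=\int_I\langle q,w'-Aw\rangle\,dt+\int_I\langle a,w\rangle\,d\mu.$$

Hence (13) becomes

$$\langle\xi_0-p(t_0),w(t_0)\rangle\ge\int_I\langle q,w'-Aw\rangle\,dt\qquad\forall w\in W.$$

Solutions of $w'=Aw$ show that $p(t_0)=\xi_0$. Then (6) shows that $\int\langle q,f(t,\bar x,u)-\bar x'\rangle\,dt\le0$ for every control $u$. The maximum condition follows by measurable selection.

*Case 2: $\mathcal K^+\subset\{0\}\times\mathbf R_+$.*

We reach a contradiction by Brouwer's theorem, as in [5]. By the bipolar theorem, $\overline{\mathcal K}\supset\mathbf R^{m+1}\times\mathbf R_+$. By convexity, $\mathcal K\supset\mathbf R^{m+1}\times(0,\infty)$.

Let $y_0,\dots,y_{m+1}$ be the vertices of a simplex $Y\subset\mathbf R^{m+1}$ containing the closed ball of radius $2$ about $0$. For any $\eta>0$ there are $w_i\in W$ and $s_i\ge0$ with $\Gamma w_i+s_ie_0=y_i$ and $\sum P(w_i)<\eta$. Take $x_{h,\alpha}$ from Proposition 2.4. For $y=\sum\alpha_iy_i\in Y$, put

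$$G(y)=\frac{\Psi(x_{h,\alpha}(t_0),x_{h,\alpha}(T))-\Psi(\bar x(t_0),\bar x(T))}{h}+\sum_i\alpha_is_ie_0.$$

The map $G$ is continuous. Because $C_0$ does not depend on the $w_i$, choosing first $\eta$ and then $h$ small gives $|G(y)-y|\le1$ on $Y$. So $y\mapsto y-G(y)-e_0$ maps $Y$ into itself. At a fixed point, $G(y)=-e_0$. The corresponding trajectory satisfies all the constraints, is $O(h)$-close to $\bar x$, and lowers the cost by at least $h$. This is impossible for small $h$. □

The integral condition cannot be weakened, for any finite $r$ and any modulus.

THEOREM 3.2. *Let $1\le r<\infty$, and let $\omega$ be a modulus with $\int_0^1\omega^{-\beta}<\infty$. (For $r=1$ every modulus qualifies.) There is a problem* (P) *in $\mathbf R^3$, with linear dynamics, a fixed compact convex control set and free end points, which has a global minimizer such that:*

a) *assumptions* i)–v) *and $(H_r)$ hold, with $b$ constant;*

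b) *$g$ is differentiable everywhere and $\omega$-differentiable at each contact point, and its gradient is constant along the trajectory;*

c) *the classical maximum principle fails.*

*Proof.* Take $K$ and $\phi$ from Lemma 2.5. On $I=[0,1]$ consider

$$y'=u_1,\qquad z'=u_2,\qquad\zeta'=u_3+4z-1_K(t)y,\qquad|(u_1,u_2)|^r\le u_3\le1,$$

with $g=\phi(t,y)-z$ and $\psi_0=\zeta(1)-\zeta(0)$. By (11) with $x(s)=s$, every feasible trajectory has nonnegative cost. So the zero trajectory with the zero control is optimal. Condition $(H_r)$ holds with $b=(0,1,0)$, since $(0,s,|s|^r)\in V(t)$ for $|s|\le1$. Property b) follows from Lemma 2.5, with $a\equiv(0,-1,0)$.

Suppose that (1) and (2) hold. Then $p(0)=q(1)=(0,0,-\lambda_0)$ and $q_3\equiv-\lambda_0$. The function $q_1=p_1$ has derivative $-\lambda_01_K$ and vanishes at $0$ and $1$. As $|K|>0$, we get $\lambda_0=0$. Then $p\equiv0$, and $\mu([0,1])=-q_2(1)=0$. This contradicts $(\lambda,\mu)\ne0$. □

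We now turn to shortest paths. Write $x=(\hat x,x_n)\in\mathbf R^{n-1}\times\mathbf R$, and let $E_\varphi=\{x\mid x_n\ge\varphi(\hat x)\}$. A unit speed path $\gamma:[0,\Lambda]\to E_\varphi$ has *normal acceleration* if there are a vector $p$ and a positive Radon measure $\mu$, supported in $\gamma^{-1}(\partial E_\varphi)$, such that

$$\gamma'(t)=p+\int_{[0,t]}\big(\nabla\varphi(\hat\gamma(s)),-1\big)\,d\mu(s)\quad\text{a.e.}\tag{14}$$

THEOREM 3.3. *Let $n\ge3$ and let $\omega$ be a modulus. The following are equivalent:*

a) *$\int_0^1\omega^{-1/2}=\infty$;*

b) *for every Lipschitz $\varphi:\mathbf R^{n-1}\to\mathbf R$ which is $\omega$-differentiable at each point, every shortest path in $E_\varphi$ has normal acceleration.*

*If* a) *fails and $\delta>0$, there is such a $\varphi$ with a shortest path of class $C^{1,1}$, lying in $\partial E_\varphi$, whose curvature vector is nonzero and makes an angle at least $1/5$ with the normal line on all but a fraction $\delta$ of its length.*

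*Proof. Case 1: the integral diverges.*

Let $\gamma$ be a unit speed shortest path, and put $g(x)=\varphi(\hat x)-x_n$. We first show that $\gamma'$ is continuous and of bounded variation.

Let $\xi_n\ge\operatorname{Lip}(\varphi)|\hat\xi|$, and let $\vartheta\ge0$ be smooth with compact support in $(0,\Lambda)$. The path $\gamma+s\vartheta\xi$ lies in $E_\varphi$ for $s\ge0$. Hence $\int\vartheta'\langle\gamma',\xi\rangle\,dt\ge0$, which means that $\langle\gamma',\xi\rangle$ is nonincreasing. These $\xi$ span $\mathbf R^n$, so $\gamma'$ has bounded variation.

Suppose that $\gamma'$ jumps at $t\in(0,\Lambda)$. For some $c>0$ and all small $s$, the chord from $\gamma(t-s)$ to $\gamma(t+s)$ is shorter than the arc by at least $cs$. Since $g$ is differentiable at $\gamma(t)$ and nonpositive at both ends of the chord, $g\le o(s)$ on the chord. Raising the chord by $o(s)$ and adding two vertical segments produces a shorter path in $E_\varphi$, a contradiction.

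Now consider the system

$$x'=u,\qquad\zeta'=|u|,\qquad|u|\le2,\qquad g(x)\le0$$

on $[0,\Lambda]$, with cost $\zeta(\Lambda)-\zeta(0)$. At an end where $\gamma\notin\partial E_\varphi$, prescribe $x=\gamma$. At an end where $\gamma\in\partial E_\varphi$, prescribe only $\hat x=\hat\gamma$, and add $x_n-\gamma_n\ge0$ to the cost. This term is the length of a vertical segment in $E_\varphi$, so $\gamma$ remains optimal.

Since $|\gamma'+se_n|=1+s\gamma_n'+O(s^2)$, condition $(H_2)$ holds with $b=(e_n,\gamma_n')$. Apply Theorem 3.1, and let $p,q$ denote the $x$-components of the adjoint functions. Then $p$ is constant, $q(t)$ is the right side of (14), and $u=\gamma'(t)$ maximizes $\langle q(t),u\rangle-\lambda_0|u|$ over $|u|\le2$. Hence $q=\lambda_0\gamma'$ a.e.

Suppose that $\lambda_0=0$. Then $q_n(t)=p_n-\mu([0,t])$ vanishes on $[0,\Lambda)$, so $\mu$ is carried by the ends which lie on $\partial E_\varphi$. At such an end, (2) gives $p_n=0$ or $q_n(\Lambda)=0$ respectively, so there is no atom there. Thus $\mu=0$ and $p=q=0$. Now (2) gives $\lambda=0$, a contradiction. So $\lambda_0>0$, and (14) follows after division by $\lambda_0$.

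*Case 2: the integral converges.*

It is enough to treat $n=3$, since $\varphi$ can be taken independent of any further variables. Take $K$ and $\phi$ from Lemma 2.5 with $r=2$ and $\varepsilon\le\delta/3$. Put $\kappa=1/200$, and define a unit vector $\tau(x)$, $x\in\mathbf R$, by

$$\tau_2(x)=\kappa\int_0^x1_K,\qquad\tau_3(x)=-4\kappa\int_0^x1_{[0,1]},\qquad\tau_1=\sqrt{1-\tau_2^2-\tau_3^2}\ge\tfrac78.$$

Set

$$\bar\gamma(x)=\int_0^x\frac{\tau}{\tau_1}=(x,Y(x),Z(x)),\qquad\varphi(x_1,x_2)=Z(x_1)+\phi(x_1,x_2-Y(x_1)).$$

The functions $Y$ and $Z$ are Lipschitz and of class $C^{1,1}$, so $\varphi$ is Lipschitz and differentiable. Its remainder at $(x,Y(x))$, $x\in K$, is at most $O(\ell^2)+2\omega(\ell)$, by the bound $\phi\le2\omega(d)$ in the proof of Lemma 2.5. Elsewhere it is $O(\ell^2)$. Since $\ell\,\omega(\ell)^{-1/2}\le\int_0^\ell\omega^{-1/2}$, we have $\ell^2=O(\omega(\ell))$. So $\varphi$ is $\omega$-differentiable everywhere.

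The arc $\bar\gamma([0,1])$ lies in $\partial E_\varphi$ and has length $\bar\Lambda=\int_0^1dx/\tau_1\in[1,8/7]$. We show that it is shortest. Let $\gamma:[0,\Lambda]\to E_\varphi$ be a unit speed path with the same end points and $\Lambda\le2$. Write

$$\gamma=\bar\gamma(x)+(0,y,z),\qquad e=|\gamma'-\tau(x)|\le2.$$

Then $z\ge\phi(x,y)\ge0$, and $y,z$ vanish at both ends. From

$$(0,y',z')=(\gamma'-\tau)-(x'-\tau_1)\,\tau/\tau_1$$

we get $|(y',z')|\le3e$, and so $|y|,|z|\le12$. Also $(\frac34-x')_+\le e$. Thus $Q\le10e^2$ in (11).

We have

$$\tfrac12e^2=1-\langle\tau(x),\gamma'\rangle=1-x'/\tau_1(x)-\tau_2(x)y'-\tau_3(x)z'.$$

Integration by parts gives

$$\Lambda-\bar\Lambda=\frac12\int_0^\Lambda e^2\,ds-\kappa\int_0^\Lambda\big(1_K(x)\,y-4\cdot1_{[0,1]}(x)\,z\big)x'\,ds.$$

Where $x'\ge0$, the last integrand is at most $1_K(x)(y-4z)_+$. Where $x'<0$, we have $e\ge7/8$, and the integrand is at most $60\le80e^2$. By (11),

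$$\Lambda-\bar\Lambda\ge\big(\tfrac12-90\kappa\big)\int_0^\Lambda e^2\,ds\ge0.$$

So the arc is shortest.

Along the arc, $(\nabla\varphi,-1)=(Z',0,-1)$ has second component $0$. The curvature vector is $\tau_1\tau'$. For a.e. $x\in K$ we have $\tau_2'=\kappa$ and $|\tau'|\le5\kappa$, so the sine of its angle with the normal line is at least $1/5$. This excludes (14). The remaining part of the arc has length at most $16\varepsilon/7<\delta\bar\Lambda$. □

REMARK 3.4. The case $r=1$ has a short version within the exact setting of [6]. On $[-1,1]$ let $y'=u$ and $z'=0$, with $U(t)=[-1,1]$ for $t<0$ and $U(t)=\{0\}$ for $t\ge0$. With $\Pi$ as in Lemma 2.5, take the terminal cost $\psi=z-y+y^2$ and

$$g(t,y,z)=y\,\Pi(y/t^2)-z\quad(t\ne0),\qquad g(0,y,z)=-z.$$

Since $0\le y\,\Pi(y/t^2)\le4t^2$, the function $g$ is differentiable everywhere. A feasible trajectory is constant on $[0,1]$, with $z\ge0$. If $0<y\le1$ there, the choice $t=\sqrt y$ gives $z\ge y$. So the zero trajectory is optimal.

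The state gradient of $g$ along it is $(0,-1)$, and all the hypotheses of [6] hold with $\bar w=(0,1)$. The variation $w\equiv(1,0)$ satisfies the linearized constraints, but $(1,0)$ is not tangent to the constrained reachable set. This contradicts [6, Proposition 2.1]. Moreover, the maximum condition on $[-1,0)$ forces the cost multiplier to vanish, whereas Case 1 of the proof of [6, Theorem 3.2] applies and asserts that it equals $1$. The literal statement of that theorem is not contradicted, since it allows the measure to be multiplied by a zero density.
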